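\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref,cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Inf}{\mathsf{I}}

\begin{document}

\title{Black-Box Iteration Bounds for Fixed-Dimension Convex Optimal Control on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel Riccati recursions perform one iteration of a constrained optimal control solver in time logarithmic in the number $N$ of stages. We ask how many iterations are needed. We consider chains and scenario trees with affine dynamics, bounded variables, bounded convex stage costs and constraints, and fixed state and control dimensions. We count only evaluations of the stage functions and their derivatives; other computation is free.

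For every $\gamma>0$, we give a deterministic method that evaluates about $N^\gamma$ points per stage in each iteration and reaches any fixed inverse-polynomial accuracy in a number of iterations independent of $N$. With one point per stage, it reaches accuracy $\epsilon$ in $O(N^\gamma\log^2(2/\epsilon))$ iterations, whereas interior-point bounds grow like $\sqrt N$. No strong convexity, constraint qualification, stability, or controllability is assumed.

We also prove that $N^\gamma$ cannot be replaced by a power of $\log N$. On branching trees of a certain fixed dimension, every deterministic method with one point per stage needs $\exp((\log N)^{1/3-o(1)})$ iterations to reach accuracy $N^{-2}$.
\end{abstract}

\begin{IEEEkeywords}
Optimal Control, Scenario Trees, Convex Optimization, Oracle Complexity
\end{IEEEkeywords}

\section{Introduction}

\subsection{Parallel Optimal Control}

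A multiple-shooting solver repeats two operations. It evaluates the cost and constraint functions of every stage at the current iterate, and it combines the results across stages to obtain the next iterate.

The first operation is trivially parallel. For interior-point methods, the second is a linear-quadratic regulator problem~\cite{rao}, which associative scans solve in $O(\log N)$ parallel time~\cite{sarkka}. Sousa-Pinto and Orban~\cite{source} extended these scans to the dual-regularized systems that arise with general stagewise constraints. Sousa-Pinto~\cite{rake} carried the extension over to scenario trees.

\subsection{Motivation}

These results concern one iteration. The running time of a solver also depends on the number of iterations, for which interior-point theory gives $O(\sqrt N\log(N/\epsilon))$ in the convex case~\cite{nn}. This factor is much larger than the cost of a scan.

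One would like to know whether that growth belongs to the problem or to the method. We therefore allow any rule for choosing the next iterate, and ask how often the stage functions must be evaluated. Since parallel hardware can evaluate several candidate iterates at once, we also allow batches.

\subsection{Contributions}

We show that, for convex problems on trees with fixed and sufficiently large stage dimensions, the deterministic iteration complexity at accuracy $N^{-2}$ grows more slowly than every power of $N$ and faster than every power of $\log N$.

The upper bound (\cref{upper}) holds for every fixed dimension and every tree, including a chain. With batches of size $Q\ge N^\gamma$, it is $O((1+\log(1/\epsilon)/\log Q)^2)$ iterations, so $N$ does not appear. It rests on a covering theorem for trees of convex cones (\cref{cover}), which we prove by an entropy argument. Its constants are very large, and we do not bound the arithmetic done between evaluations.

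The lower bound (\cref{lower}) holds for smooth constraints, for derivatives of all orders, and for batches of any polylogarithmic size. Its proof needs the tree to branch and the method to be deterministic.

\subsection{Related Work}

Dong, Lee, and Ye~\cite{dly} solve convex programs of small treewidth in nearly linear time, using about $\sqrt N$ inexpensive interior-point steps. They remark that an iteration count depending only polylogarithmically on $N$ would require a substantially new algorithm. Our two bounds address the black-box form of that question.

The closest result is that of Dong, Jiang, Lee, Padmanabhan, and Ye~\cite{decomposable}. They minimize a sum of $N$ low-dimensional convex functions with $O(N\log(N/\epsilon))$ subgradient queries in total, without assuming a tree structure. Their queries are chosen one after another, so they do not form a small number of iterations. Like them, we maintain inner and outer models of each stage. The best published iteration bound we know for our setting, among those polylogarithmic in $1/\epsilon$, is the $\widetilde O(\sqrt N)$ bound from universal barriers~\cite{nn,decomposable}.

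Dual dynamic programming has iteration bounds that are polynomial in $1/\epsilon$, with an exponent that grows with the state dimension~\cite{lan,zhang}. Lower bounds for parallel convex optimization~\cite{nemirovski,bubeck} hide directions in a space whose dimension grows with the number of rounds. Here each stage has fixed dimension and is observed separately.

Our counting argument is similar in spirit to Tao's entropy decrement argument~\cite{tao}. Our lower bound uses a resisting oracle~\cite{ny}. It controls the growth of errors by conditioning on redundant information, an idea related to the analysis of no-signaling proofs in~\cite{krr}.

\section{Background}

\subsection{Optimal Control on Trees}

\begin{definition}
Consider a tree with nodes $0,\ldots,N-1$, root $0$, and parent map $\pi$. Let $\mathbb B=[-1,1]^{n+m}$. A \emph{trajectory} is a family of points $\xi_i=(x_i,u_i)\in\mathbb B$ such that $x_0=s_0$ and
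\[
x_i=A_ix_{\pi(i)}+B_iu_{\pi(i)}+c_i\qquad(i\ne0).
\]
A \emph{convex optimal control problem} is to minimize $\sum_if_i(\xi_i)$ over trajectories subject to $g_i(\xi_i)\le0$ for all $i$. The functions $f_i,g_i:\R^{n+m}\to\R$ are convex and take values in $[-1,1]$ on $\mathbb B$. The problem is assumed to be feasible.

An \emph{$\epsilon$-solution} is a trajectory with $g_i(\xi_i)\le\epsilon$ for all $i$ whose cost exceeds the optimum by at most $\epsilon$.
\end{definition}

Several convex inequalities and affine equalities at one node can be merged into $g_i$ by taking a maximum. Scenario probabilities can be absorbed into $f_i$.

\begin{definition}
A \emph{method with batch size $Q$} knows the tree, the dynamics, and $s_0$. In each \emph{iteration}, it chooses at most $Q$ points for every node $i$, and receives the value and a subgradient of $f_i$ and $g_i$ at each of them. Its choices and its output may depend arbitrarily on earlier answers.
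\end{definition}

As in multiple shooting, the evaluated points need not satisfy the dynamics.

\subsection{Ordered Cones}

Let $K\subset\R^d$ be a pointed polyhedral cone. We write $y\le z$ if $z-y\in K$, and $[y,z]=\{w:y\le w\le z\}$. For $y,z\in K$, let
\begin{align*}
M(y,z)&=\inf\{\alpha>0:y\le\alpha z\},\\
\dist(y,z)&=\log\max\{1,M(y,z),M(z,y)\}.
\end{align*}
The latter is Thompson's metric~\cite{thompson}, and may be infinite.

The span of $[0,z]$ is the span of the smallest face of $K$ containing $z$. On this subspace, $[-z,z]$ is the unit ball of a norm $\|\cdot\|_z$, and $\vol(z)$ denotes the volume of $[0,z]$. Points at finite distance determine the same subspace.

\begin{lemma}\label{spanner}
Every nonempty compact set $S\subset K$ contains at most $d$ points whose sum $z$ satisfies $y\le z$ for all $y\in S$.
\end{lemma}
\begin{proof}
As in Auerbach's lemma, choose from $S$ a basis of its span with maximal absolute determinant. By Cramer's rule, every $y\in S$ has coordinates at most $1$ in this basis.
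\end{proof}

For each finite family $z_1,\ldots,z_p\in K$, we fix such a point for $S=\bigcap_j[0,z_j]$ and call it the \emph{meet} of the family. The meet is at most $dz_j$ for every $j$, and it dominates every common lower bound in $K$.

\begin{lemma}\label{volume}
If $M(y,z)<\infty$, then $\vol(z+y)\ge(1+M(y,z))\vol(z)$. If $z\le z'$ are at finite distance, then
\[
\dist(z,z')\le\log\vol(z')-\log\vol(z).
\]
\end{lemma}
\begin{proof}
Assume $y\ne0$. If $w$ and $w+ty$ lie in $[0,z]$, then $ty\le z$. Thus every chord of $[0,z]$ parallel to $y$ has length at most $\|y\|_2/M(y,z)$. The set $[0,z+y]$ contains each such chord lengthened by $\|y\|_2$, which proves the first claim. The second follows from $M(z',z)\le1+M(z'-z,z)$.
\end{proof}

\begin{lemma}\label{net}
There is a \emph{net} in $K$ such that every point of $K$ is within distance $1$ of a net point, and every ball of radius $r$ contains at most $e^{2d(r+1)}$ net points.
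\end{lemma}
\begin{proof}
Take a maximal set with pairwise distances greater than $1$. Points $y,y'$ within distance $r$ of $z$ have $\|\cdot\|_z$-norm at most $e^r$. If $\|y-y'\|_z\le e^{-r}/2$, then $\dist(y,y')\le\log(3/2)$. Comparing volumes bounds the count by $(1+4e^{2r})^d$.
\end{proof}

The next lemma is a conic version of proportional fairness.

\begin{lemma}\label{center}
Let $K_1,\ldots,K_b\subset\R^d$ be pointed polyhedral cones, $S\subset\prod_jK_j$ a nonempty polytope, and $c$ a positive probability vector. Some $z\in S$ satisfies $\sum_jc_jM(y_j,z_j)\le d$ for all $y\in S$.
\end{lemma}
\begin{proof}
Let $F_j$ be the smallest face of $K_j$ containing the $j$th projection of $S$. Let $V_j(z_j)$ be the volume of $[0,z_j]$ in the span of $F_j$. The function $\prod_jV_j(z_j)^{c_j}$ is upper semicontinuous on $S$ and positive on its relative interior. At a maximizer $z$, each $z_j$ therefore lies in the relative interior of $F_j$.

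Comparing $z$ with $(z+ty)/(1+t)$ and using \cref{volume} gives
\[
\prod_j(1+tM(y_j,z_j))^{c_j}\le(1+t)^d\qquad(t\ge0).
\]
Differentiate at $t=0$.
\end{proof}

\section{Covering Trees of Cones}

\begin{definition}
A \emph{cone tree} of dimension $d$ is a rooted tree with a pointed polyhedral cone $K_v\subset\R^d$ at each node. Each internal node $v$, with children $j$, has a subspace $L_v$ and a linear map $\Pi_v$ such that
\[
K_v=\Pi_v\Big(L_v\cap\prod\nolimits_jK_j\Big).
\]
A \emph{lift} of $z\in K_v$ is a preimage of $z$ in $L_v\cap\prod_jK_j$. We require that $0$ have only the zero lift, so the lifts of any point form a polytope. A family $(w_v)$ is \emph{consistent} if the children of every internal node $v$ carry a lift of $w_v$.
\end{definition}

A \emph{weight} on a cone is a nonnegative, positively homogeneous, concave polyhedral function on it.

\begin{theorem}\label{cover}
For every $d$ and $\beta>0$, there is a constant $C$ with the following property. Consider a cone tree of dimension $d$ and height $L$ in which every node has at most two children, and a point $z$ of its root cone. Then each leaf $t$ has a list $\mathcal Z_t\subset K_t$ of at most $C2^{\beta L}$ points such that
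\begin{equation}\label{cover-ineq}
\sum_t\ \inf_{\substack{Z\in\mathcal Z_t,\ \alpha>0\\ w_t\le\alpha Z}}h_t(\alpha Z)\le C2^{\beta L}H
\end{equation}
for all weights $h_t$ on the leaf cones and all consistent $w$ with $w_{\rm root}\le z$. Here $H$ is the maximum of $\sum_th_t(y_t)$ over consistent $y$ with $y_{\rm root}=z$.
\end{theorem}

The lists depend on neither $w$ nor the weights. To build them, we pass $z$ down the tree using \cref{center}. The right probability vectors depend on $w$ and the weights, and there are too many sequences of them to keep every outcome. However, a usable point can be rebuilt from any one of many old parts of the sequence. We select a point that is nearly determined by a few randomly chosen parts, and show that such a point has little entropy. The rest of this section gives the proof.

\subsection{Construction}

Let $a=2+\log(2d)$, and let $b$ be a power of two with $2a/\log b<\beta$. Define
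\begin{gather*}
A=\lceil2\log(bd)\rceil,\quad P=48d^2A,\quad k=2^P,\\
J=24Abk^2,\quad g_1=J,\quad g_{j+1}=J(A+2)g_j.
\end{gather*}
In this section, implicit constants depend only on $d$ and $\beta$.

Merge every $\log_2b$ levels into one. By adding zero cones and identity maps, we obtain a complete $b$-ary cone tree of height $D=\lambda^2$, where $\lambda$ is a sufficiently large multiple of $g_{J+1}$. We may take $D\le L/\log_2b+O(\sqrt L+1)$, and then
\begin{equation}\label{padding}
e^{2aD}\le C2^{\beta L}.
\end{equation}

A \emph{color} is a probability vector in $\R^b$ whose entries are positive multiples of $1/(2b)$. There are at most $4^b$ colors, and the uniform vector is one of them. Every probability vector $p$ has a color $c\ge p/2$, because $\sum_j\max\{1,\lceil bp_j\rceil\}\le2b$.

For an internal node $v$, a color $c$, and $Z\in K_v$, fix a lift $(\Phi^c_j(Z))_j$ by applying \cref{center} to the lifts of $Z$. Every consistent $w$ satisfies
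\begin{equation}\label{one-step}
\sum_jc_jM(w_j,\Phi_j^c(Z))\le d\,M(w_v,Z).
\end{equation}
Indeed, if $w_v\le\alpha Z$, then adding a lift of $\alpha Z-w_v$ to $(w_j)$ gives a lift of $\alpha Z$ that dominates $(w_j)$. To \emph{transport} a point along a path is to apply these maps successively.

Fix a path from the root to a leaf $t$, and any sequence of $D$ colors. Split the sequence into blocks $C_1,\ldots,C_\lambda$ of $\lambda$ colors each. We define a point $Z_s$ at depth $s\lambda$ of the path, starting from $Z_0=z$. For $s\le g_{J+1}$, let $Z_s$ be the transport of $Z_{s-1}$ with the colors $C_s$.

Now let $s>g_{J+1}$. For $1\le j\le J$, write $g=g_j$ and choose the integer $l$ with $lg<s\le(l+1)g$. The $j$th \emph{window} of $s$ is the set of integers in
\[
W_{j,s}=\big((l-A-1)g,\ (l-1)g\big].
\]
Transport $Z_{(l-A-1)g}$ to depth $s\lambda$, using the given colors in the blocks of this window and the uniform color afterwards. Call the result $Y_j$. Let $Y_0$ be the transport of $Z_{s-1}$ with the uniform color.

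For a nonempty tuple $\mathbf j$ with entries in $\{1,\ldots,J\}$, let $Y(\mathbf j)$ be the meet of
\begin{equation}\label{meet}
e^{A\lambda}Y_0\quad\text{and}\quad Y_j+e^{-A\lambda}Y_0\quad(j\in\mathbf j).
\end{equation}

\begin{lemma}\label{typical}
There is a tuple $\mathbf j^*$, of some length $p\le k$, such that a uniformly random tuple $\mathbf j$ of length $p$ satisfies
\[
\mathbb E\dist(Y(\mathbf j^*),Y(\mathbf j))\le r,\qquad r=4dA\lambda/P+4d\log d.
\]
\end{lemma}
\begin{proof}
All points $Y(\mathbf j)$ lie in $[e^{-A\lambda}Y_0,de^{A\lambda}Y_0]$. Let $u(p)$ be the mean of $\log\vol(Y(\mathbf j))$ over tuples of length $p$. These means lie in an interval of length $d(2A\lambda+\log d)$. Hence some $p\in\{1,2,4,\ldots,k/2\}$ has
\[
u(p)-u(2p)\le d(2A\lambda+\log d)/P.
\]
Take independent tuples $\mathbf j,\mathbf j'$ of length $p$, with concatenation $\mathbf j\mathbf j'$. The point $Y(\mathbf j\mathbf j')/d$ lies below both $Y(\mathbf j)$ and $Y(\mathbf j')$. By \cref{volume}, its mean distance to each is at most $u(p)-u(2p)+d\log d$. Apply the triangle inequality and fix a best $\mathbf j'$.
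\end{proof}

Let $Z_s$ be a net point within distance $1$ of $Y(\mathbf j^*)$. All choices are made by fixed rules that use only the current node and the colors above it. The list $\mathcal Z_t$ consists of the points $Z_\lambda$ obtained from all color sequences.

\subsection{Accuracy of the Lists}

We prove \eqref{cover-ineq}. Extend the weights upwards by letting $h_v(Z)$ be the maximum of $\sum_jh_j$ over the lifts of $Z$. These are weights, and $h_{\rm root}(z)=H$.

There are linear functionals $\bar h_v\ge h_v$ on $K_v$ such that $\bar h_{\rm root}(z)=H$ and $\bar h_v\circ\Pi_v=\sum_j\bar h_j$ on $L_v$. At the root, take a supergradient at $z$. Given $\bar h_v$, the polyhedral convex function $\bar h_v\circ\Pi_v-\sum_jh_j$ is minimized over $L_v$ at $0$. The polyhedral subdifferential sum rule then supplies the $\bar h_j$.

Let $\tau$ be a probability distribution on the leaves, and let $\tau_v$ be the mass below $v$. At each node with $\tau_v>0$, choose a color with $c_j\ge\tau_j/(2\tau_v)$. Follow the path to a leaf drawn from $\tau$, and run the construction with these colors. For a point $Z$ at a node $v$ of the path, put
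\[
X(Z)=M(w_v,Z),\qquad X'(Z)=\bar h_v(Z)/\tau_v.
\]

By \eqref{one-step}, a transport step with the chosen color multiplies $X$ by at most $2d$ in conditional expectation. A step with the uniform color multiplies $X$ by at most $bd$. No step increases $X'$ in conditional expectation.

The construction uses at most $(J+1)\lambda$ transports. By Markov's inequality, each of $X,X'$ exceeds the resulting bound for a given transport by a factor greater than $e^\lambda$ with probability at most $e^{-\lambda}$. For large $\lambda$, some leaf with $\tau_t>0$ has none of these exceptions. We claim that, along its path,
\begin{equation}\label{invariant}
X(Z_s)\le e^{a\lambda s},\qquad X'(Z_s)\le He^{a\lambda s}.
\end{equation}

For $s\le g_{J+1}$, this follows by induction from $(2d)^\lambda e^\lambda\le e^{a\lambda}$. For larger $s$, the transport defining $Y_j$ crosses more than $(A+1)g_j$ blocks. It uses the chosen colors on $Ag_j$ of them and the uniform color on at most $2g_j$. It therefore multiplies $X$ by at most
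\[
e^\lambda(2d)^{Ag_j\lambda}(bd)^{2g_j\lambda}\le e^{a\lambda(A+1)g_j-\lambda},
\]
and $X'$ by at most $e^\lambda$. Also, $X(e^{A\lambda}Y_0)\le X(Z_{s-1})$.

By induction, every point in \eqref{meet} has $X\le e^{a\lambda s-\lambda}$, and so does $Y(\mathbf j^*)$. Each of $Y_0,\ldots,Y_J$ has $X'\le He^{a\lambda s-\lambda}$. Since $X'$ is linear and monotone, $X'(Y(\mathbf j^*))\le2dHe^{a\lambda s-\lambda}$. Rounding to the net costs a factor $e$. This proves \eqref{invariant} when $e^\lambda\ge2de$.

Let $\kappa_t$ be the $t$th term in \eqref{cover-ineq}. We have shown that, for every $\tau$, some leaf with $\tau_t>0$ satisfies $\kappa_t\le e^{2aD}H\tau_t$. Taking point masses shows that all $\kappa_t$ are finite. Unless they all vanish, take $\tau$ proportional to $\kappa$. This gives $\sum_t\kappa_t\le e^{2aD}H$, and \eqref{padding} gives \eqref{cover-ineq}.

\subsection{Size of the Lists}

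Fix a leaf $t$. For each point of $\mathcal Z_t$, choose one color sequence producing it, and draw one of these sequences uniformly. Write $\Ent$ and $\Inf$ for Shannon entropy and mutual information, with natural logarithms. Then
\begin{equation}\label{count}
\log|\mathcal Z_t|=\Ent(Z_\lambda)\le\sum_s\Ent(Z_s\mid Z_{<s}),
\end{equation}
and $\Ent(C_i)\le2b\lambda$. Let $G_{j,s}=(C_i)_{i\in W_{j,s}}$. An \emph{aligned interval} of length $g$ is a set of integers $(lg,(l+1)g]$.

\begin{lemma}\label{old}
Let $\Sigma\subset(g_{J+1},\lambda]$ be an aligned interval of length $g_{j'}$, with $j'\le J+1$. For any finitely valued random variable $U$,
\[
\sum_{j<j'}\sum_{s\in\Sigma}\Inf(Z_s;G_{j,s}\mid Z_{<s},U)\le6Ab\lambda|\Sigma|.
\]
\end{lemma}
\begin{proof}
Condition on $U$ throughout, and omit indices that are out of range. The quantity
\[
u_i(q)=\Ent(C_i\mid C_{i-q+1},\ldots,C_{i-1},Z_{\le i+q})
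\]
is nonincreasing in $q$ and lies in $[0,2b\lambda]$.

Fix $j<j'$ and let $g=g_j$. All $s\in(lg,(l+1)g]$ have the same window $W$. By the chain rule, their terms add up to
\[
\Ent(C_W\mid Z_{\le lg})-\Ent(C_W\mid Z_{\le(l+1)g}).
\]
Expand both entropies by the chain rule, in increasing order of $i\in W$. Each of the first $g/J$ indices contributes at most $2b\lambda$. For every other index, the first conditional entropy is at most $u_i(g/J)$ and the second is at least $u_i((A+2)g)$. Such an index contributes at most
\[
u_i(g_j/J)-u_i(g_{j+1}/J).
\]

These differences are nonnegative and telescope in $j$. An index lies in at most $A$ distinct windows for each $j$, and at most $2|\Sigma|$ indices occur. Their total contribution is at most $4Ab\lambda|\Sigma|$. The first indices of the windows contribute at most $2b\lambda|\Sigma|$ over all $j$.
\end{proof}

Draw $\mathbf j=(j_1,\ldots,j_k)$ uniformly from $\{1,\ldots,J\}^k$, and let $G_{\mathbf j,s}$ be the family of the corresponding $G_{j,s}$. Entropies below are computed for fixed $\mathbf j$. For $s>g_{J+1}$,
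\begin{multline}\label{split}
\Ent(Z_s\mid Z_{<s})=\Inf(Z_s;G_{\mathbf j,s}\mid Z_{<s})\\
+\Ent(Z_s\mid Z_{<s},G_{\mathbf j,s}).
\end{multline}

Revealing the larger windows first bounds the first term by
\[
\sum_{i=1}^k\Inf\big(Z_s;G_{j_i,s}\mid Z_{<s},(G_{j_l,s})_{l:\,j_l>j_i}\big).
\]
Fix $i$ and all entries other than $j_i$. As $j_i$ varies, the set of windows in the conditioning takes at most $k$ values. For each value, let $j'$ be its smallest index, or $J+1$ if it is empty. These windows do not change with $s$ on an aligned interval of length $g_{j'}$, so \cref{old} applies there. Averaged over $\mathbf j$ and summed over $s$, the first term of \eqref{split} is thus at most $6Abk^2\lambda^2/J=\lambda^2/4$.

For the second term, $Z_{<s}$ and $G_{\mathbf j,s}$ determine the $k$ points $Y(j_1,\ldots,j_p)$ with $p\le k$. Let $R$ be the distance from $Z_s$ to the nearest of them, rounded up. By \cref{typical}, the mean of $R$ over $\mathbf j$ and the colors is at most $r+2$.

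A nonnegative integer random variable satisfies $\Ent(R)\le\mathbb ER+1$. We can describe $Z_s$ by the nearest point, the value of $R$, and an index in the ball of \cref{net}. The mean of the second term is therefore at most
\[
\log k+(2d+1)(r+3)\le\lambda/4+O(1).
\]

The terms of \eqref{count} with $s\le g_{J+1}$ total $O(\lambda)$. Hence $\log|\mathcal Z_t|\le\lambda^2/2+O(\lambda)\le D$ for large $\lambda$. Together with \eqref{padding}, this completes the proof of \cref{cover}.\hfill$\square$

\section{Batched Algorithm}

We first record a batched form of the usual localization method.

\begin{lemma}\label{local}
Let $S\subset\R^d$ be a known nonempty bounded convex set, $\psi:\R^d\to\R$ a convex function, and $0<\eta<1$. If $q$ is large enough in terms of $d$, then $O(1+\log(1/\eta)/\log q)$ batches of $q$ evaluations in $S$ ensure the following. Every convex $\psi':S\to[-2,2]$ lying above the returned tangent planes satisfies $\psi'\ge\psi_{\min}-\eta$, where $\psi_{\min}$ is the least returned value.
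\end{lemma}
\begin{proof}
Work in the affine hull of $S$; the case of a single point is trivial. Let $S'$ consist of the $y\in S$ with $\langle g,y-p\rangle<0$ for every evaluated point $p$ and its returned subgradient $g$.

If $S'$ is nonempty, put it in John's position. A convex subset of relative volume $\theta$ then contains a ball of radius $\Omega(\theta)$. Thus a grid of at most $q$ points of $S'$ meets every convex subset of relative volume at least $C_dq^{-1/d}$. Evaluate this grid. The new $S'$ contains no grid point, so its volume is smaller by a factor $C_dq^{-1/d}$. Stop when $S'$ has less than $(\eta/4)^d$ times the volume of $S$.

For any $y\in S$, the set $y+(\eta/4)(S-y)$ now contains a point $y'\notin S'$. Hence $\psi_{\min}\le\psi'(y')\le\psi'(y)+\eta$.
\end{proof}

\begin{theorem}\label{upper}
For all $n,m$ and $\gamma>0$, there is a constant $C$ with the following property. If $Q\ge\max\{2,N^\gamma\}$ and $0<\epsilon<1$, then a deterministic method with batch size $Q$ finds an $\epsilon$-solution of every convex optimal control problem with $N$ nodes and dimensions $n,m$ in at most
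\[
C\left(1+\frac{\log(1/\epsilon)}{\log Q}\right)^2
\]
iterations.
\end{theorem}
\begin{proof}
We may assume that $Q$ exceeds any given constant, since a batch of constant size can be simulated in constantly many iterations. By inserting $O(N)$ cost-free nodes that copy $\xi_i$, and enlarging the state accordingly, we may assume that every node has at most two children.

\emph{Models.} Put $\Lambda=(2N+1)/\epsilon$ and
\[
\phi_i=\frac{f_i+\Lambda\max\{g_i,0\}}{1+\Lambda},\qquad\eta=\frac{\epsilon}{2N(1+\Lambda)}.
\]
A trajectory that minimizes $\sum_i\phi_i$ to within $2N\eta$ is an $\epsilon$-solution. Indeed, its penalized cost exceeds the constrained optimum by at most $\epsilon$, which also gives $\Lambda g_i\le2N+\epsilon$.

First evaluate the corners of $\mathbb B$. At any later time, let $\phi_i^-$ be the maximum of $-1$ and the known tangent planes of $\phi_i$. Let $\phi_i^+$ be the largest convex function on $\mathbb B$ agreeing with the known values. Then $-1\le\phi_i^-\le\phi_i\le\phi_i^+\le1$. Let $U^\pm$ be the minimum of $\sum_i\phi_i^\pm$ over trajectories. It suffices to reach $U^+-U^-\le2N\eta$ and return a minimizer of $\sum_i\phi_i^+$.

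Define the cones
\[
K_i=\{\sigma(1,\xi,\omega):\sigma\ge0,\ \xi\in\mathbb B,\ \phi_i^-(\xi)\le\omega\le1\}.
\]
Let $\mathcal P$ consist of the families $w_i=(1,\xi_i,\omega_i)\in K_i$ such that $\xi$ is a trajectory and $\sum_i\omega_i\le U^+$.

\emph{Potential.} A \emph{certificate} is a family of affine functions $a_i\le\phi_i^+$ on $\mathbb B$ with $\sum_ia_i\ge U^-$ on all trajectories. Given a certificate, define linear functionals $\ell_i$ and functions $\nu_i$ on $K_i$ by
\begin{align*}
\ell_i(1,\xi,\omega)&=\omega+\eta-a_i(\xi),\\
\nu_i(w)&=\max\{-\ell_i(y):y\in[0,w]\}.
\end{align*}
Let $V$ be the supremum of $\sum_i\nu_i(w_i)$ over certificates and $w\in\mathcal P$. Since $-\ell_i(1,\xi,\omega)\le2$ on $K_i$, we have $V\le2N$. Further evaluations shrink the cones, the set $\mathcal P$, and the set of certificates.

By linear programming duality, some certificate has $\sum_ia_i\ge U^+$ on all trajectories. Evaluating it at a minimizer of the lower model gives
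\begin{equation}\label{gap}
U^+-U^-\le V+N\eta.
\end{equation}
For any certificate, $h_i=\ell_i+2\nu_i$ is a weight, and $h_i\ge|\ell_i|$ on $K_i$. On $\mathcal P$ we have $\sum_i\ell_i\le U^+-U^-+N\eta$, so
\begin{equation}\label{weights}
\sum_ih_i(w_i)\le3V+2N\eta\qquad(w\in\mathcal P).
\end{equation}

\emph{Cone tree.} We use Frederickson's topology trees~\cite{frederickson}. A tree of maximum degree three with $N$ vertices has a hierarchy of connected clusters of height $O(\log N)$. Each cluster is a single vertex or a union of at most two child clusters, and at most three edges leave it. We attach one additional edge to node $0$, carrying $x_0$.

Give the single vertex $i$ the cone $K_i$. For a larger cluster, consider the families of points in its cones $K_i$ that have a common $\sigma$ and satisfy the homogenized dynamics inside the cluster. Project these families onto $\sigma$, the sum of the last coordinates, and the homogenized states on the edges leaving the cluster. This defines a cone tree whose dimension $d$ depends only on $n,m$.

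Membership in $\mathcal P$ is a convex condition on the root value of a consistent family. Apply \cref{spanner} to the root values of $\mathcal P$, obtaining a sum $z$ of $d'\le d$ of them. Every consistent family with root value $z$ has its leaf values in $d'\mathcal P$. By \eqref{weights}, $H\le3d(V+N\eta)$ in \cref{cover}. We apply that theorem with $\beta$ so small that $C2^{\beta L}\le Q^{1/(16d)}$, which is possible because $Q\ge N^\gamma$ and $Q$ is large.

\emph{One sweep.} Put $\delta=Q^{-1/(4d)}$. For each node $i$ and each $Z\in\mathcal Z_i$, cover $[0,Z]$ by at most $(5/\delta)^d$ convex subsets of $\|\cdot\|_Z$-diameter at most $\delta$. For each such piece, let $S$ be the convex set of pairs $(\xi,\omega)$ for which a positive multiple of $(1,\xi,\omega)$ lies in the piece. If $S$ is nonempty, apply \cref{local} to $\psi=\phi_i(\xi)-\omega$ with $q=\lfloor\sqrt Q\rfloor$. All these searches run simultaneously, using at most $Q$ points per node in each iteration.

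Let primes denote the models after the sweep. Fix a new certificate, which is also an old one. Orders and weights without primes refer to the old cones.

Let $y\ne0$ lie in $K_i'\cap[0,Z]$, and take a piece containing $y$. The new lower model of $\psi$ is nonpositive at a point of $S$, so \cref{local} gives $\psi_{\min}\le\eta$. Since $a_i\le\phi_i$ at evaluated points, the piece contains a point $\tilde y$ with $\ell_i(\tilde y)\ge0$. For $p\in[-Z,Z]$, superadditivity of $h_i$ gives
\[
|\ell_i(p)|\le h_i\Big(\frac{Z+p}2\Big)+h_i\Big(\frac{Z-p}2\Big)\le h_i(Z).
\]
Hence $-\ell_i(y)\le\delta h_i(Z)$.

By homogeneity, $\nu_i'(w_i)\le\delta h_i(\alpha Z)$ whenever $w_i\in K_i'$ and $w_i\le\alpha Z$. Summing over $i$ and using \eqref{cover-ineq},
\[
V'\le3d\,Q^{-3/(16d)}(V+N\eta)\le Q^{-1/(8d)}\max\{V,N\eta\}.
\]

After $O(1+\log(1/\eta)/\log Q)$ sweeps, $V\le N\eta$, and \eqref{gap} gives the required accuracy. Each sweep takes $O(1+\log(1/\eta)/\log Q)$ iterations. Finally, $\log(1/\eta)=O(\log(2N/\epsilon))$ and $\log N=O(\log Q)$.
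\end{proof}

\begin{corollary}
Fix $n,m$ and $\gamma>0$. A deterministic method with batch size one finds an $\epsilon$-solution in $O(N^\gamma\log^2(2/\epsilon))$ iterations.
\end{corollary}
\begin{proof}
Evaluate the batches of \cref{upper} one point at a time.
\end{proof}

\section{Lower Bound}

We build a problem in which one subproblem must be solved to locate the constraints that matter in a second one. Nesting this construction doubles the number of iterations at each level. Direct nesting would also square the sensitivity to errors. We prevent this by passing the location one bit at a time, through branches that separate correct values from incorrect ones.

\subsection{A Program with Branches}

Let $k$ be a large integer, and let
\[
\mathcal A=\Big\{\sum\nolimits_{j=1}^k4^jb_j:b_j\in\{0,1\}\Big\}
\]
be the set of \emph{addresses}. A \emph{symbol} is a pair in $\{0,1\}\times\{1,\ldots,64\}$, and its second entry is its \emph{pad}.

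The following program starts from $\theta=0$ and consumes one symbol per step. Each step has a \emph{bit} $a$, and is of one of two kinds.
\begin{itemize}
\item A \emph{write} takes $a$ from the symbol and stores it in the vacant base-$4$ place $1$, so that $\theta'=\theta+4a$.
\item A \emph{move} takes $a$ from place $j$ of $\theta$ and transfers it to the vacant place $j+1$, so that $\theta'=\theta+3\cdot4^ja$.
\end{itemize}
A \emph{shift} moves every stored bit, highest first. The program performs $k$ writes with one shift between consecutive writes, followed by $k$ shifts. It has $S\le2k^2$ steps. Its final value is $4^k$ times the address formed by the written bits. Let $\Theta_i$ be the set of values that $\theta$ can have before step $i$.

Each step has $64^2$ \emph{branches}, indexed by pairs of pads $(p_0,p_1)$. A step with bit $a$ and pad $p$ \emph{selects} the $64$ branches with $p_a=p$.

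\begin{lemma}\label{step}
Apply step $i$ to two pairs $(\theta,c)$ and $(\theta_*,c_*)$, each consisting of a value in $\Theta_i$ and a symbol. If $64\chi$ branches are selected by both, then
\[
\chi(\theta'-\theta_*')^2+1-\chi\le(\theta-\theta_*)^2+2\cdot\mathbf1[c\ne c_*].
\]
\end{lemma}
\begin{proof}
Let $\Delta=\theta-\theta_*$. If the bits agree, the difference is unchanged. In that case either $\chi=1$, or $\chi=0$ and $c\ne c_*$.

If the bits differ, then $\chi=1/64$. For a write, $c\ne c_*$ and the left side is at most $(2\Delta^2+32)/64+1\le\Delta^2+2$. For a move from place $j$, we have $|\Delta|\ge\frac23 4^j\ge2$. Hence $|\theta'-\theta_*'|\le\frac{11}2|\Delta|$, and the left side is at most $\Delta^2/2+1\le\Delta^2$.
\end{proof}

\subsection{The Control Problem}

Let $h=\lfloor k/(6\log_2k)\rfloor$. For large $k$,
\begin{equation}\label{params}
(8(S+1))^h\le2^{k/2}.
\end{equation}

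A \emph{call} of height $0$ is a leaf. A call of height $e\ge1$ begins with a node for step $1$. A node for step $i$ has one \emph{auxiliary} child, which is a call of height $e-1$, and $64^2$ \emph{branch} children. The branch children are nodes for step $i+1$ if $i<S$, and calls of height $e-1$ if $i=S$. We use one call of height $h$, which has at most $(3\cdot64^{2S})^h$ nodes.

The \emph{moments} of a pair $(\beta,\theta)$ under a finite measure are the integrals of $1,\beta,\beta^2,\theta,\theta^2$. The first is called the \emph{mass}. The state of a node consists of five moments and an \emph{output} $o\in\R^{128}$, indexed by symbols. Its control lists the states of its children, and the dynamics copy these entries. Thus $n$ and $m$ are absolute constants.

For a node $v$ for step $i$, let $\mathcal C_v$ be the polyhedral cone of states and controls for which some nonnegative measure $\varrho$ on triples $(\beta,\theta,c)$, with $\beta\in\mathcal A$, $\theta\in\Theta_i$, and $c$ a symbol, satisfies the following.
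\begin{enumerate}
\item The node has the moments of $(\beta,\theta)$ under $\varrho$.
\item The auxiliary child has the moments of $(\beta,0)$ under $\varrho$, and its output is the marginal of $c$.
\item A branch child has the moments of $(\beta,\theta')$ under the restriction of $\varrho/64$ to the triples that select it. If $i=S$, the pair $(4^{-k}\theta',0)$ is used instead.
\item The output of each branch child is nonnegative and sums to its mass. These outputs add up to the output of $v$.
\end{enumerate}
For a leaf, $\mathcal C_v$ requires the moments of $(\beta,0)$ and the marginal of $c$ under some nonnegative measure on addresses and symbols. A further root node passes mass $1$ and zero other moments to the top call. Its control supplies the output of that call.

We now add the hidden data. The top call has the empty \emph{label}. Inside a call with label $\alpha$, the auxiliary calls at step $i$ have label $\alpha i$, and the calls after step $S$ have label $\alpha(S+1)$. A step node has the label of its call.

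Draw an independent uniform symbol $c_\alpha$ for each label of length $h$. For shorter labels, put $c_\alpha=c_{\alpha(S+1)}$. The \emph{reference run} of $\alpha$ is the program run on $c_{\alpha1},\ldots,c_{\alpha S}$. Define addresses by $z_\emptyset=0$ and $z_{\alpha i}=z_\alpha$ for $i\le S$, and let $z_{\alpha(S+1)}$ be the address written by the reference run.

A node is \emph{active} if every branch on its path is selected by the corresponding reference run. Let $\mu_v=64^{-j}$, where $j$ is the number of branches on that path. For each leaf label, the $\mu_v$ of its active leaves sum to $1$.

For a node $v$ with label $\alpha$, define the linear functions of its state
\[
E_v=\sum_{c\ne c_\alpha}o_c,\quad F_v=\int(\beta-z_\alpha)^2,\quad T_v=\int(\theta-\theta_*)^2,
\]
where the integrals are expanded in moments. Here $T_v$ is used only at step nodes, and $\theta_*$ is the reference value before the step. Put $X_v=E_v-F_v$ at a leaf. At step $i$ of a call of height $e$, put
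\[
X_v=E_v-T_v-2(S-i+1)(2S)^{e-1}F_v.
\]

\begin{lemma}\label{sound}
At an active step node $v$, every point of $\mathcal C_v$ satisfies
\[
X_v\le2X_{\rm aux}+\sum\nolimits_jX_j,
\]
where $j$ ranges over the active branch children.
\end{lemma}
\begin{proof}
Let $\Gamma=(2S)^{e-1}$, and let $\chi$ be the overlap in \cref{step} with the reference run. Conditions 1--4 give
\begin{align*}
E_v&\le\sum\nolimits_jE_j+\int(1-\chi)\,d\varrho,\\
\sum\nolimits_j(E_j-X_j)&\le\int\chi(\theta'-\theta_*')^2d\varrho+2(S-i)\Gamma F_v,\\
\varrho(c\ne c_{\alpha i})&=X_{\rm aux}+\Gamma F_v.
\end{align*}
For $i=S$, the second line uses $\Gamma\le16^k$, which follows from \eqref{params}. Integrate \cref{step} and combine it with these three relations.
\end{proof}

\subsection{The Resisting Oracle}

\begin{theorem}\label{lower}
There are constants $n,m$ and $c>0$ such that the following holds for all large $N$. Let
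\[
R=\exp\left(\frac{c(\log N)^{1/3}}{(\log\log N)^{2/3}}\right).
\]
No deterministic method with batch size at most $R$ finds an $N^{-2}$-solution of every convex optimal control problem with $N$ nodes and dimensions $n,m$ in fewer than $R$ iterations. This remains true if $f_i=0$, the $g_i$ are smooth, and evaluations return derivatives of all orders.
\end{theorem}
\begin{proof}
Take $k=\lfloor c_1(\log N\log\log N)^{1/3}\rfloor$. For a small constant $c_1$, the tree has at most $N$ nodes, and we pad it with unconstrained nodes. For small $c$, we have $R\le2^h$. Also, $2^{O(k)}=N^{o(1)}$. Let $\epsilon=N^{-2}$.

\emph{Constraint functions.} Divide all moments other than the mass by $4^{4k+2}$. In these coordinates, let $p_v$ be the Euclidean distance to $\mathcal C_v$. Choose a fixed $\Lambda=2^{O(k)}$ so that every leaf function $X_v/\Lambda$ is $1$-Lipschitz.

Each leaf will be either \emph{constrained} or a \emph{hole}. At a constrained leaf, put
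\[
\tilde g_v=\max\{p_v,\ X_v/\Lambda-2\epsilon\}.
\]
At holes and step nodes, put $\tilde g_v=p_v$. Let $g_v=c_2(\tilde g_v*\zeta-\epsilon)$, where $\zeta$ is a smooth symmetric probability density supported in the ball of radius $\epsilon$. A constant $c_2>0$ keeps the values on $\mathbb B$ in $[-1,1]$. These functions are smooth and convex. By Jensen's inequality, $g_v\le\epsilon$ implies $\tilde g_v=O(\epsilon)$.

Every such problem is feasible. Give each active node with label $\alpha$ the mass $\mu_v$, concentrated at its reference values and at the output $c_\alpha$. Give inactive nodes the zero state. Then every $\tilde g_v$ vanishes, and all variables lie in $[0,1]$.

Consider an evaluation at a leaf $v$ with label $\alpha$, and project the evaluated point onto $\mathcal C_v$. We say that it \emph{guesses} an address $z$ if the projection has positive mass and its mean value of $\beta$ is within $1$ of $z$. One point guesses at most one address.

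If the point does not guess $z_\alpha$, then $F_v$ is at least the mass at the projection, so $X_v\le0$ there. Thus $X_v/\Lambda\le p_v$ at the evaluated point, and $\tilde g_v=p_v$ within distance $\epsilon$ of it. The answer, including all derivatives, is then the same as for a hole.

\emph{Answers.} Suppose that the method stops before iteration $2^h$. Give a leaf label $\alpha$, and its symbol, the \emph{time}
\[
t(\alpha)=1+\sum_{j:\,\alpha_j=S+1}2^{h-j}.
\]
Before iteration $t(\alpha)$, answer at a leaf with label $\alpha$ as for a hole. Declare this leaf a hole if one of these earlier evaluations at it guessed $z_\alpha$, and constrained otherwise. From iteration $t(\alpha)$ on, answer truthfully.

All answers agree with the resulting problem. The answers up to iteration $t$ depend only on symbols of time at most $t$.

\emph{Few active leaves are holes.} Fix a leaf with label $\alpha$ and time $t$. If $t=1$, it is not a hole. Otherwise, let $\alpha'$ be the prefix before the last entry $S+1$ of $\alpha$. Then $z_\alpha$ is written by the reference run of $\alpha'$, all of whose symbols have time $t-1$.

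Condition on all other symbols. This fixes the points evaluated before iteration $t$. It also fixes the other reference runs, since distinct runs use distinct symbols. For every choice of written bits, exactly one choice of pads makes the run of $\alpha'$ select the branches leading to our leaf. Hence $z_\alpha$ remains uniform on $\mathcal A$ when we also condition on the leaf being active. The conditional probability that it is a hole is at most $4^h2^{-k}$.

Let $\Xi$ be the sum of $\mu_v$ over active holes. By \eqref{params},
\[
\mathbb E[2^h\Xi]\le(8(S+1))^h2^{-k}\le2^{-k/2}.
\]
Thus $2^h\Xi\le1/8$ with probability at least $1/2$.

\emph{A solution reveals the last symbol.} At an $\epsilon$-solution, each node is within $O(\epsilon)$ of its cone. The inequalities of \cref{sound} have coefficients $2^{O(k)}$, so they hold up to $\epsilon'=2^{O(k)}\epsilon$. At constrained leaves, $X_v\le\epsilon'$.

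On its parent's cone, an auxiliary child has the mass of its parent, and a branch child has at most $1/64$ of it. The depth is $O(Sh)$, and $X_v$ is at most the mass on a leaf cone. After enlarging $\epsilon'$, we therefore have $X_v\le\mu_v+\epsilon'$ at holes.

Apply \cref{sound} recursively. A path uses at most $h$ auxiliary children, so the top call satisfies
\[
E_{\rm top}=X_{\rm top}\le2^h(\Xi+N\epsilon')=2^h\Xi+o(1).
\]
Its output is within $o(1)$ of the probability simplex. If $2^h\Xi\le1/8$, its largest coordinate is therefore uniquely at $c_\emptyset$.

The symbol $c_\emptyset$ has time $2^h$, so it is independent of the method's output. The method identifies it with probability at most $1/128$. For some choice of symbols, the method therefore fails to return an $\epsilon$-solution.
\end{proof}

\section{Conclusion}

For convex optimal control in fixed dimension, with only function and derivative evaluations counted, we proved the following:
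\begin{itemize}
\item on every tree, batches of size $N^\gamma$ give inverse-polynomial accuracy in a number of iterations independent of $N$;
\item on every tree, $O(N^\gamma\log^2(2/\epsilon))$ iterations suffice without batching, for every $\gamma>0$;
\item on branching trees of a certain fixed dimension, no deterministic method has both batch size and iteration count polynomial in $\log(N/\epsilon)$.
\end{itemize}

The two bounds do not determine the exact subpolynomial rate. The lower bound makes no claim about chains, randomized methods, or methods that concentrate many evaluations on a few nodes. The upper bound shows that the square-root growth is not forced by a lack of information, but it does not yet give a practical solver.

\end{document}
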